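\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
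\DeclareMathOperator{\diag}{diag}

\title{Sharp Error Floors for Continuous Data Assimilation\\ with Learned Solution Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned forecast models often approximate the solution map of a system at a few time lags, while continuous data assimilation must estimate the state at every time. This paper determines the resulting worst-case error floor for finite-dimensional dissipative systems with $m$ bounded derivatives, a global squeezing property, and noise-free observations. We consider all deterministic filters whose memory consists of $N$ real variables that depend continuously on the observations, with $N$ at least the state dimension. Given a solution map at one short lag $\tau$ with uniform error $\eps\le\tau$, the optimal floor has order $\eps/\tau+(\tau/N)^{m+1}$. Thus even an exact solution map leaves a positive floor for every such filter. For any finite set of short lags, we determine the floor up to constants in terms of simultaneous rational approximations to the ratios of the lags. For one lag, we also find its sharp dependence on a noise-free training set. The lower bounds hold for observations given by any orthogonal projection of rank at least four other than the identity, provided the constants that define the class of systems are large enough.
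\end{abstract}

\section{Introduction}\label{sec:intro}

Let $u$ solve
\begin{equation}\label{eq:truth}
\dot u=F(u),\qquad u(0)=u_0\in\R^d,
\end{equation}
and suppose that only $y(t)=I_hu(t)$ is recorded, where $I_h$ is a known linear map. The task of \emph{continuous data assimilation} is to reconstruct $u(t)$ from the record up to time $t$. A standard method is the nudged system of Azouani, Olson and Titi \cite{AOT},
\begin{equation}\label{eq:nudge}
\dot v=G(v)-\mu\,(I_hv-y),\qquad v(0)=v_0.
\end{equation}
If $G=F$ and the feedback controls the unstable directions, then $v-u$ tends to zero exponentially fast.

Many learned forecast models do not supply a vector field. They approximate the solution map $S^F_\tau$ at one lag $\tau$, or at a few lags; the weather model of \cite{Bi}, for example, uses $1$, $3$, $6$ and $24$ hours. Li and Sanz-Alonso \cite{LS} turn a learned map $\hS$ into the drift $G=(\hS-\mathrm{id})/\tau$. If $\hS$ has uniform error $\eps$ and a sufficiently accurate Jacobian, they bound the long-time error of \eqref{eq:nudge} by a multiple of
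\begin{equation}\label{eq:LS}
\frac{\eps}{\tau}+\tau;
\end{equation}
see \cite[Theorem 3.8 and Proposition 4.3]{LS}. No amount of training reduces the second term. This paper asks how far \eqref{eq:LS} can be lowered if both the drift and the assimilation algorithm may be redesigned.

The answer depends on the memory of the algorithm. For the class of $C^m$ systems described in Section~\ref{sec:setting}, the best worst-case floor of a filter with $N\ge d$ real state variables has order
\begin{equation}\label{eq:onelag}
\frac{\eps}{\tau}+\Bigl(\frac{\tau}{N}\Bigr)^{m+1}.
\end{equation}
The obstruction is a family of systems with the same lag-$\tau$ map, whose trajectories differ by an arbitrary small $\tau$-periodic modulation. The observations reveal the modulation at some times and conceal it at others. A filter must therefore remember a function, and $N$ numbers describe that function only to accuracy $(\tau/N)^{m+1}$.

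\subsection{Main contributions and outline}

All results concern noise-free observations, short lags, and systems satisfying Assumption~\ref{ass:class}. The lower bounds also require Assumption~\ref{ass:partial}: at least four coordinates are observed, at least one is hidden, and the class is large enough. They apply to deterministic filters whose state depends continuously on the observations.
\begin{itemize}
\item Section~\ref{sec:setting} states the main result, Theorem~\ref{thm:main}, which gives the optimal floor for any $r$ lags. Corollary~\ref{cor:rates} deduces \eqref{eq:onelag} for $r=1$. For $r\ge2$ lags, the longest being $\tau$, it shows that the best choice of the remaining lags gives a floor of order
\[
\frac{\eps}{\tau}+\eps^{\frac{\kappa}{\kappa+1}}\Bigl(\frac{\tau}{N}\Bigr)^{\frac{m+1}{\kappa+1}},\qquad \kappa=(r-1)(m+1).
\]
In particular, for fixed lags and fixed $N$ the floor is never $O(\eps)$ as $\eps\to0$.
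\item Section~\ref{sec:lower} proves the lower bound. The systems used satisfy the standing assumptions of \cite{LS}, so nudging with the true vector field synchronizes with each of them.
\item Section~\ref{sec:upper} proves the upper bound. For $N=d$ it is attained by \eqref{eq:nudge} with any admissible drift that fits the learned maps. For large $N$ it is attained by discrete filters running on staggered time grids.
\item Section~\ref{sec:samples} treats one lag and noise-free training data. Theorem~\ref{thm:samples} shows that $M$ well-placed samples give the optimal floor $M^{-m/d}+(\tau/N)^{m+1}$, with or without derivative labels.
\end{itemize}

\subsection{Related work}

\paragraph{Data assimilation with surrogate models}
Squeezing arguments underlie the accuracy theory of nudging \cite{AOT} and of discrete filters \cite{HOT,LSSS}. Filters with learned forecast maps are studied in \cite{ASW,SW}, where the state is estimated on the time grid of the model. The continuous-time problem considered here is taken from \cite{LS}, which proves upper bounds. We know of no earlier lower bound for it that covers all filters of a given dimension.

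\paragraph{Temporal aliasing}
The closest lower bound is due to Sch\"otz and Siebel \cite[Theorem 3.6]{SS}. They conjugate a translation flow by a periodic change of variables and obtain two $C^m$ fields, at distance of order $\tau^m$, with the same lag-$\tau$ map. Matching and related estimation rates appear in \cite{Schotz,Henneuse,YBM}. We borrow the idea of periodic conjugation. A pair of aliased fields does not suffice for our lower bound, since a filter can use the observations to tell them apart. Sch\"otz and Siebel also prove that two exact maps at incommensurate lags determine the field, and ask what happens to their bound for unequal time steps, pointing to Diophantine approximation \cite[Proposition 3.8 and Remark 3.9]{SS}. Estimate \eqref{eq:flow} below is a quantitative form of that uniqueness statement. It concerns bounded errors rather than their statistical model. Training at several lags is proposed as a remedy for aliasing in \cite{LP}.

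\paragraph{Diophantine conditions}
Badly approximable ratios are known to be favorable in deconvolution with boxcar kernels \cite{CW,JR,DP,PS}. Recovering a field from its solution maps is a nonlinear relative of that problem, and our choice of lags follows the same principle. Diophantine conditions also enter the regularity theory of time maps of one-dimensional flows \cite{EB}.

\paragraph{Lower bounds on memory}
The use of the Borsuk--Ulam theorem against continuous encoders is due to DeVore, Howard and Micchelli \cite{DHM}. Recent bounds of this topological kind concern recurrent states \cite{Qureshi} and coarse finite-volume prediction \cite{PCD}. To apply the argument here, we construct autonomous squeezing systems that force a filter to act as such an encoder.

\section{Tracking with learned solution maps}\label{sec:setting}

\subsection{Dynamics and observation model}

We write $|\cdot|$ for the Euclidean norm and use the induced operator norms. Fix integers $d,m\ge1$, constants $L,R,\mu>0$, and a matrix $I_h\in\R^{d\times d}$. Let $\cB=\{z\in\R^d:|z|\le R\}$.

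\begin{assumption}[Admissible systems]\label{ass:class}
The field $F$ belongs to the class $\cF$ of all $F\in C^m(\R^d;\R^d)$ with the following properties.
\begin{enumerate}
\item[(i)] \textbf{Smoothness.} $\|D^jF(z)\|\le L$ for $1\le j\le m$ and all $z$.
\item[(ii)] \textbf{Dissipativity.} $\ip{F(z)}{z}<0$ whenever $|z|\ge R$.
\item[(iii)] \textbf{Squeezing.} $\ip{F(z')-F(z)-\mu I_h(z'-z)}{z'-z}\le-|z'-z|^2$ for all $z,z'$.
\end{enumerate}
\end{assumption}

Condition (iii) is a global version of the inequality obtained from \cite[Lemmas 3.4 and 3.5]{LS}, with time scaled so that the rate is one. It gives $|v(t)-u(t)|\le e^{-t}|v_0-u_0|$ in \eqref{eq:nudge} when $G=F$.

The flow $S^F_t$ is defined for all $t\in\R$ and is $e^{L|t|}$-Lipschitz, and $\cB$ is forward invariant. Testing (ii) in the direction of $F(0)$ gives $|F(0)|\le LR$. Hence every trajectory in $\cB$ is of class $C^{m+1}$, and
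\begin{equation}\label{eq:smooth}
|u^{(m+1)}(t)|\le C(m,L,R).
\end{equation}

The next assumption is used only for lower bounds. The constant $L_0(m)\ge3$ is fixed in Appendix~\ref{app:lower}.

\begin{assumption}[Partial observations]\label{ass:partial}
The map $I_h=P$ is an orthogonal projection whose rank lies between $4$ and $d-1$. Moreover, $\mu\ge3$, $R\ge9$ and $L\ge L_0(m)$.
\end{assumption}

\subsection{Learned maps and filters with finite memory}

Let $\btau=(\tau_1,\dots,\tau_r)$ be lags with $0<\tau_j\le\tau:=\tau_1$, and let $\eps\ge0$. Given maps $\hS=(\hS_1,\dots,\hS_r)$ from $\cB$ to $\R^d$, the systems consistent with them form the set
\[
\cF_\eps(\hS)=\Bigl\{F\in\cF:\ \max_{j}\,\sup_{z\in\cB}|\hS_j(z)-S^F_{\tau_j}(z)|\le\eps\Bigr\}.
\]

\begin{definition}[$N$-state filter]\label{def:filter}
A \emph{filter} assigns to each $y\in C([0,\infty);\R^d)$ a function $v:[0,\infty)\to\R^d$, in such a way that $v(t)$ depends only on $y|_{[0,t]}$. It is an \emph{$N$-state filter} if for each $T>0$ there is a continuous map $X_T:C([0,T];\R^d)\to\R^N$ such that, for every $t\ge T$, the value $v(t)$ is determined by $X_T(y|_{[0,T]})$ and $y|_{[T,t]}$.
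\end{definition}

The definition covers every well-posed system $\dot x=g(t,x,y)$ in $\R^N$, also with continuous update maps applied at prescribed times. The output may be an arbitrary function of $(t,x,y)$. Examples are nudging ($N=d$), recurrent networks, and deterministic schemes that carry an ensemble or estimate parameters online. Quantities fixed before assimilation starts, such as trained weights, do not count toward $N$.

\begin{definition}[Optimal error floor]
For nonempty $\cG\subset\cF$, let
\[
\cE_N(\cG)=\inf_{N\text{-state filters}}\ \limsup_{t\to\infty}\ \sup_{F\in\cG,\ u_0\in\cB}|v(t)-u(t)|,
\]
where $u$ solves \eqref{eq:truth} and $v$ is the output for $y=I_hu$. Let $\cE_N(\btau,\eps)$ be the supremum of $\cE_N(\cF_\eps(\hS))$ over all $\hS$ for which $\cF_\eps(\hS)$ is nonempty.
\end{definition}

The filter may thus depend on $\hS$ in any way. The order of the limit and the supremum asks for a transient that decays uniformly over the class; see also Remark~\ref{rem:single}.

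\subsection{The optimal error floor}

A modulation with frequency $q/\tau$ is invisible at lag $\tau$. At the other lags its visibility is measured by
\[
\omega(q)=\max_{1\le j\le r}\dist(q\tau_j/\tau,\Z),\qquad q\in\Z.
\]
Smoothness and consistency with the learned maps each limit its amplitude.

\begin{definition}[Aliasing amplitudes]
For integers $q\ge1$, let
\[
a(q)=\min\Bigl\{\Bigl(\frac{\tau}{q}\Bigr)^{m+1},\ \frac{\eps}{\omega(q)}\Bigr\},
\]
where the second entry is $+\infty$ if $\omega(q)=0$. Let $a_N$ be the $N$th largest term of the sequence $a(1),a(2),\dots$, counted with multiplicity.
\end{definition}

From now on, $\tau_0\in(0,1/4]$ is a sufficiently small constant. It and the positive constants $c,C$ may depend on $d,m,r,L,R,\mu$ and $I_h$. They never depend on $\btau$, $\eps$ or $N$. The symbols $\gtrsim$ and $\asymp$ hide constants of the same kind.

\begin{theorem}[Optimal error floor]\label{thm:main}
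Let $\tau\le\tau_0$ and $0\le\eps\le\tau$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:partial}, $\cE_N(\btau,\eps)\ge c\,(\eps/\tau+a_N)$ for every $N\ge1$.
\item[(ii)] For any $I_h$, $\cE_N(\btau,\eps)\le C\,(\eps/\tau+a_N)$ for every $N\ge d$.
\end{enumerate}
\end{theorem}

The following consequences are proved in Appendix~\ref{app:rates}.

\begin{corollary}[Explicit rates]\label{cor:rates}
Let Assumption~\ref{ass:partial} hold, and let $\tau\le\tau_0$, $0\le\eps\le\tau$ and $N\ge d$.
\begin{enumerate}
\item[(i)] If $r=1$, then $\cE_N(\btau,\eps)\asymp\eps/\tau+(\tau/N)^{m+1}$.
\item[(ii)] If all lags are integer multiples of some $\tau_*>0$, then $\cE_N(\btau,\eps)\gtrsim(\tau_*/N)^{m+1}$, even for $\eps=0$.
\item[(iii)] If $r\ge2$ and $\kappa=(r-1)(m+1)$, then for all lags
\[
\cE_N(\btau,\eps)\gtrsim\frac{\eps}{\tau}+\eps^{\frac{\kappa}{\kappa+1}}\Bigl(\frac{\tau}{N}\Bigr)^{\frac{m+1}{\kappa+1}}.
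\]
The reverse inequality holds for $\tau_j=2^{-(j-1)/r}\tau$.
\end{enumerate}
\end{corollary}

For instance, take $m=2$ and $N=d$. The term $\tau$ in \eqref{eq:LS} can be lowered to $\tau^3$ and no further. With a second map at lag $\tau/\sqrt2$, it is replaced by $(\eps\tau)^{3/4}$.

\section{Lower bound: systems with nearly equal solution maps}\label{sec:lower}

In this section Assumption~\ref{ass:partial} is in force. Write $P^\perp=I-P$. Choose orthonormal coordinates in which $P$ is diagonal, the first four coordinates are observed, and the fifth is hidden. All fields that we use satisfy
\begin{equation}\label{eq:star}
\ip{DF(z)w}{w}\le\tfrac65|Pw|^2-\tfrac95|P^\perp w|^2\qquad\text{for all }z,w\in\R^d.
\end{equation}
Since $\mu\ge3$, this implies Assumption~\ref{ass:class}(iii).

\begin{remark}[Relation to the assumptions of \cite{LS}]
Our fields also satisfy $\ip{F(z)}{z}\le C-|z|^2$. Write $F(z)=f-Az-\mathcal N(z)$ with $f=F(0)$ and $A=\frac15P+\frac{16}5P^\perp$. Then $\mathcal N(0)=0$, and \eqref{eq:star} gives
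\[
-\ip{\mathcal N(z')-\mathcal N(z)}{z'-z}\le\tfrac75|z'-z|^2 .
\]
Moreover, $|z-Pz|^2\le\frac5{16}\ip{Az}{z}$. In the notation of \cite{LS}, their Assumptions 2.1--2.3 and 2.7 therefore hold with $\nu=1$, $C_{\rm E}=C_R=7/5$ and $c_0^2h^2=5/16$. The gain $\mu=3$ meets all conditions of their synchronization result, Theorem 2.15.
\end{remark}

\subsection{A family of modulated systems}

The next two results are proved in Appendix~\ref{app:lower}. The first provides systems indexed by a periodic function $\phi$. On recurring windows of length $\tau$, this function affects only a hidden coordinate.

\begin{proposition}[Modulated systems]\label{prop:family}
There are $c_1,C_1>0$, depending only on $m$, such that the following holds for every $\tau\le\tau_0$ and some $T_*=T_*(\tau)>0$. To each smooth $\tau$-periodic $\phi:\R\to\R$ with $\max_{0\le j\le m+1}\|\phi^{(j)}\|_\infty\le c_1$ one can assign a field $F_\phi\in\cF$ satisfying \eqref{eq:star}, and a trajectory $u_\phi$ of $F_\phi$ in $\cB$, so that:
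\begin{enumerate}
\item[(i)] $|S^{F_\phi}_t(z)-S^{F_0}_t(z)|\le C_1\|\phi(\cdot+t)-\phi\|_\infty$ for all $z\in\R^d$ and $t\ge0$;
\item[(ii)] $\sup_{t\ge0}|u_\phi(t)-u_\psi(t)|\le C_1\|\phi-\psi\|_\infty$ for any two such functions;
\item[(iii)] if $T\in T_*\N$ and $t\in[T,T+\tau]$, then $Pu_\phi(t)=Pu_{-\phi}(t)$ and $|u_\phi(t)-u_{-\phi}(t)|\ge|\phi(t)|$.
\end{enumerate}
\end{proposition}

The second result shows that frequencies with large aliasing amplitude can be combined freely. Its constants do not depend on how many frequencies are used.

\begin{lemma}[Bernstein inequalities]\label{lem:bernstein}
Let $0<a\le1$. Let $\phi$ be a linear combination of the functions $\cos(2\pi qt/\tau)$ and $\sin(2\pi qt/\tau)$ with $a(q)\ge a$, and suppose that $\|\phi\|_\infty\le a$. Then, for an absolute constant $C_2$,
\[
\max_{0\le j\le m+1}\|\phi^{(j)}\|_\infty\le(2\pi)^{m+1},
\qquad
\max_{1\le j\le r}\|\phi(\cdot+\tau_j)-\phi\|_\infty\le C_2\,\eps.
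\]
\end{lemma}

\subsection{Tracking error of an arbitrary filter}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We bound $\cE_N(\btau,\eps)$ from below by each of the two terms.

Let $F_\pm(z)=-2z\pm(\eps/\tau)e_5$ and $\hS_j(z)=e^{-2\tau_j}z$. Both fields lie in $\cF$, and
\[
|S^{F_\pm}_{\tau_j}(z)-\hS_j(z)|=\frac{\eps}{2\tau}\bigl(1-e^{-2\tau_j}\bigr)\le\eps .
\]
Their equilibria $\pm\frac{\eps}{2\tau}e_5$ both produce $y\equiv0$. At each time, any filter is at distance at least $\eps/(2\tau)$ from one of them. Hence $\cE_N(\btau,\eps)\ge\eps/(2\tau)$.

Now suppose that $a_N>0$, and note that $a_N\le\tau^{m+1}\le1$. Choose distinct $q_1,\dots,q_N$ with $a(q_i)\ge a_N$. Let $\mathcal V$ be the $2N$-dimensional space spanned by the corresponding sines and cosines, and put
\[
\mathbb S=\{\phi\in\mathcal V:\|\phi\|_\infty=c_2a_N\},\qquad
c_2=\min\bigl\{c_1(2\pi)^{-m-1},\,(C_1C_2)^{-1}\bigr\}.
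\]
Take $\hS_j=S^{F_0}_{\tau_j}$. By Lemma~\ref{lem:bernstein}, applied to $\phi/c_2$, and by Proposition~\ref{prop:family}(i), the field $F_\phi$ is defined and lies in $\cF_\eps(\hS)$ for every $\phi\in\mathbb S$.

Fix an $N$-state filter and a time $T\in T_*\N$. By Proposition~\ref{prop:family}(ii), the map
\[
\mathbb S\ni\phi\longmapsto X_T\bigl(Pu_\phi|_{[0,T]}\bigr)\in\R^N
\]
is continuous. The set $\mathbb S$ is a centered sphere of a norm and has dimension $2N-1\ge N$. The Borsuk--Ulam theorem therefore gives $\phi\in\mathbb S$ such that $\phi$ and $-\phi$ have the same image.

By Proposition~\ref{prop:family}(iii), the observations of $u_\phi$ and $u_{-\phi}$ agree on $[T,T+\tau]$. So the two outputs agree on that interval. The interval is a full period of $\phi$, and hence contains a time $t$ with $|\phi(t)|=c_2a_N$. At that time $|u_\phi(t)-u_{-\phi}(t)|\ge c_2a_N$, and one of the two errors is at least $c_2a_N/2$. Since $T$ can be arbitrarily large, $\cE_N(\btau,\eps)\ge c_2a_N/2$.
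\end{proof}

\begin{remark}[A single bad trajectory]\label{rem:single}
Suppose that the map $y\mapsto v$ is also continuous for uniform convergence on $[0,\infty)$, as it is for \eqref{eq:nudge} with $G\in\cF$. The proof gives $\phi_i\in\mathbb S$ and $t_i\to\infty$ with errors at least $c_2a_N/2$. Let $\phi_*$ be a limit point of $(\phi_i)$ in the compact set $\mathbb S$. By Proposition~\ref{prop:family}(ii), the fixed trajectory $u_{\phi_*}$ has $\limsup_{t\to\infty}|v(t)-u_{\phi_*}(t)|\ge c_2a_N/2$.
\end{remark}

\begin{remark}[Exact derivatives]\label{rem:deriv}
For $r=1$, the difference $\hS-S^F_\tau$ is constant in the first family and zero in the second. The lower bound \eqref{eq:onelag} thus persists when all derivatives of the learned map are known to be exact.
\end{remark}

\section{Upper bound: nudging and staggered filters}\label{sec:upper}

Throughout this section, $\tau\le\tau_0$. We fix one field $G\in\cF_\eps(\hS)$ and build the filters from it. The true field $F$ is any member of the same set, so
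\begin{equation}\label{eq:close}
|S^G_{\tau_j}(z)-S^F_{\tau_j}(z)|\le2\eps,\qquad z\in\cB,\quad 1\le j\le r.
\end{equation}
We compare the two flows rather than the two fields. A bound in terms of $\sup|F-G|$, such as \cite[Theorem 3.8]{LS}, would lose a power of $\tau$, because fields with the same lag-$\tau$ map can differ by order $\tau^m$. The lemmas of this section are proved in Appendix~\ref{app:upper}.

\subsection{From the learned lags to other times}

For $n\ge1$, let
\[
\Lambda_n=\tau\Z+\Bigl\{\sum_{j=2}^r\ell_j\tau_j:\ \ell_j\in\Z,\ |\ell_j|\le n\Bigr\}.
\]
The flows are close at times in $\Lambda_n$, and the aliasing amplitudes control how well these times fill the line.

\begin{lemma}[Composition of lags]\label{lem:words}
For $z\in\cB$ and $s\in\Lambda_n\cap[0,2]$, we have $|S^G_s(z)-S^F_s(z)|\le C(n+1/\tau)\eps$.
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
Let $K\ge1$ be an integer, let $a>a_K$, and put $\Delta=a^{1/(m+1)}$. There is an integer $n\ge1$ with $n\eps\le a+\eps$ such that at most $6^rK$ translates of $\Lambda_n+(-\Delta,\Delta)$ cover $\R$. If $K=1$, then also $\Lambda_{kn}+(-k\Delta,k\Delta)=\R$ with $k=2\cdot6^r$.
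\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extrap}
Suppose that $\Gamma\subset\R$ satisfies $\Gamma+(-\Delta,\Delta)=\R$. Let $t\in\R$ and $\mathcal I=[t,t+3(m+1)\Delta]$. There are nodes $s_0,\dots,s_m\in\Gamma\cap\mathcal I$ and weights $w_\ell$ with $\sum_\ell|w_\ell|\le C$ such that
\[
\Bigl|g(t)-\sum_{\ell=0}^mw_\ell\,g(s_\ell)\Bigr|\le C\Delta^{m+1}\sup_{\mathcal I}|g^{(m+1)}|
\qquad\text{for all }g\in C^{m+1}(\mathcal I;\R^d).
\]
\end{lemma}

\subsection{Nudging with a consistent drift}

\begin{proposition}[Nudging accuracy]\label{prop:nudging}
For $u_0\in\cB$ and $v_0\in\R^d$, the solution of \eqref{eq:nudge} satisfies
\[
|v(t)-u(t)|\le e^{-t}|v_0-u_0|+C(\eps/\tau+a_1),\qquad t\ge0.
\]
\end{proposition}

\begin{proof}
Take $a\in(a_1,2\tau^{m+1}]$, and let $n,\Delta,k$ be given by Lemma~\ref{lem:cover} with $K=1$. Then $\Delta\le2\tau$, so $3(m+1)k\Delta\le1$ if $\tau_0$ is small. Let $z\in\cB$ and $t\in[0,1]$. Apply Lemma~\ref{lem:extrap}, with the set $\Lambda_{kn}$ and the length $k\Delta$, to $g(s)=S^G_s(z)-S^F_s(z)$. The nodes lie in $[0,2]$, so Lemma~\ref{lem:words} and \eqref{eq:smooth} give
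\[
|g(t)|\le C(kn+1/\tau)\eps+Ca\le C(\eps/\tau+a).
\]
Letting $a\downarrow a_1$, we obtain
\begin{equation}\label{eq:flow}
b:=\sup_{0\le t\le1}\ \sup_{z\in\cB}|S^G_t(z)-S^F_t(z)|\le C(\eps/\tau+a_1).
\end{equation}

For an integer $i\ge0$ and $t\in[i,i+1]$, put $\tilde u(t)=S^G_{t-i}(u(i))$ and $w=v-\tilde u$. Then $|\tilde u-u|\le b$ and
\[
\dot w=G(v)-G(\tilde u)-\mu I_hw+\mu I_h(u-\tilde u).
\]
Squeezing for $G$ yields $\frac12\frac{d}{dt}|w|^2\le-|w|^2+\mu\|I_h\|\,b\,|w|$. Therefore
\[
|v(t)-u(t)|\le e^{-(t-i)}|v(i)-u(i)|+(1+\mu\|I_h\|)\,b.
\]
Iterating over $i$ and summing a geometric series completes the proof.
\end{proof}

\subsection{Staggered filters}

Additional memory is used to run several copies of a standard discrete filter of the type studied in \cite{HOT,LSSS}. Each copy relies on the following estimate.

\begin{lemma}[Discrete squeezing]\label{lem:discrete}
For every $G\in\cF$, the map $(I-\mu\tau I_h)\circ S^G_\tau$ is $(1-\tau/2)$-Lipschitz on $\R^d$.
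\end{lemma}

\begin{proposition}[Accuracy of staggered filters]\label{prop:stagger}
Let $K\ge1$ and $a\in(a_K,2\tau^{m+1}]$. There is a $6^rKd$-state filter, independent of $F\in\cF_\eps(\hS)$ and $u_0\in\cB$, such that
\[
|v(t)-u(t)|\le C\bigl(e^{-t/2}+\eps/\tau+a\bigr),\qquad t\ge\tau.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:cover} gives $n$, $\Delta\le2\tau$ and offsets $o_1,\dots,o_J\in[0,\tau)$, with $J\le6^rK$, such that $\Gamma=\bigcup_i(o_i+\Lambda_n)$ satisfies $\Gamma+(-\Delta,\Delta)=\R$. The filter stores $x_1,\dots,x_J\in\R^d$, all initially zero. At the times $t=o_i+\tau,\,o_i+2\tau,\dots$ it replaces $x_i$ by
\begin{equation}\label{eq:update}
x_i^+=(I-\mu\tau I_h)\,S^G_\tau(x_i)+\mu\tau\,y(t).
\end{equation}
At any fixed time, the stored vectors depend continuously on $y$. Since $x_i^+-u(t)=(I-\mu\tau I_h)(S^G_\tau(x_i)-u(t))$, Lemma~\ref{lem:discrete} and \eqref{eq:close} give
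\[
|x_i^+-u(t)|\le(1-\tau/2)\,|x_i-u(t-\tau)|+C\eps.
\]
For $t\ge\tau$, let $t_i$ be the point of $o_i+\tau\Z$ in $(t-\tau,t]$. By iteration, the vector stored at time $t$ satisfies
\begin{equation}\label{eq:copy}
|x_i-u(t_i)|\le C\bigl(e^{-t/2}+\eps/\tau\bigr).
\end{equation}

Set $v(t)=0$ for $t<\tau$. For $t\ge\tau$, take the nodes $s_\ell\in\Gamma\cap[t,t+1]$ and weights $w_\ell$ of Lemma~\ref{lem:extrap}. For each $\ell$ choose $i$ with $s_\ell\in o_i+\Lambda_n$, and form the forecast $\hat u_\ell=S^G_{s_\ell-t_i}(x_i)$. Since $s_\ell-t_i\in\Lambda_n\cap[0,2]$, Lemma~\ref{lem:words} gives
\[
|\hat u_\ell-u(s_\ell)|\le e^{2L}|x_i-u(t_i)|+C(n+1/\tau)\eps.
\]
The output is $v(t)=\sum_\ell w_\ell\hat u_\ell$. The claim follows from Lemma~\ref{lem:extrap} applied to $u$, together with \eqref{eq:smooth}, \eqref{eq:copy} and $n\eps\le a+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
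If $d\le N<6^rd$, put $K=1$ and use Proposition~\ref{prop:nudging}. Otherwise put $K=\lfloor N/(6^rd)\rfloor$, use Proposition~\ref{prop:stagger}, and let $a\downarrow a_K$. In both cases $\cE_N(\btau,\eps)\le C(\eps/\tau+a_K)$ and $N\le2\cdot6^rdK$.

It remains to compare $a_K$ with $a_N$. Since $\omega$ is subadditive, $a(q+q')\ge2^{-m-1}\min\{a(q),a(q')\}$. Given $k\ge1$, choose $q_1<\dots<q_k$ with $a(q_i)\ge a_k$. The $2k$ integers $q_i$ and $q_i+q_k$ are distinct, so $a_{2k}\ge2^{-m-1}a_k$. A bounded number of such doublings gives $a_K\le Ca_N$.
\end{proof}

\begin{remark}[An explicit scheme for one lag]\label{rem:explicit}
If $r=1$ and $\hS$ is continuous, there is no need to find $G$. Take $J\ge m+1$ offsets spaced $\tau/J$ apart. Use $\hS$ in place of $S^G_\tau$ in \eqref{eq:update}, and project the result onto $\cB$. The projection does not increase the distance to $u(t)$, so Lemma~\ref{lem:discrete}, applied to $F$, again gives \eqref{eq:copy}. Let $v(t)$ be the value at $t$ of the polynomial of degree $m$ through the last $m+1$ updates. The floor is then at most $C(\eps/\tau+(\tau/J)^{m+1})$. No bound on the Jacobian of $\hS$ is used.
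\end{remark}

\section{Sample complexity: learning a single solution map}\label{sec:samples}

Let $r=1$, and let $Z\subset\cB$ be a finite set of training inputs with fill distance $\varrho=\max_{z\in\cB}\dist(z,Z)$. Fix an order $s\in\{0,\dots,m\}$. As in \cite[Section 5.2]{LS}, the labels are the exact values on $Z$ of $S^F_\tau$ and of its derivatives up to order $s$. Let $\cE_N(\tau,Z)$ be the supremum of $\cE_N(\cG)$ over all sets $\cG\subset\cF$ whose members have the same labels. The following result is proved in Appendix~\ref{app:rates}.

\begin{theorem}[Optimal floor from a training set]\label{thm:samples}
Let Assumption~\ref{ass:partial} hold. There is a constant $\varrho_0>0$ such that, for $\varrho\le\varrho_0$, $\tau\le\tau_0$, $N\ge d$ and every $s\in\{0,\dots,m\}$,
\[
\cE_N(\tau,Z)\asymp\varrho^m+\Bigl(\frac{\tau}{N}\Bigr)^{m+1}.
\]
\end{theorem}

The first term is the classical rate for recovering a $C^m$ function from samples, and it does not deteriorate as $\tau\to0$. The smallest fill distance of $M$ points has order $M^{-1/d}$. For independent inputs with a density bounded above and below, it has order $(\log M/M)^{1/d}$ with probability tending to one \cite{RS}.

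Up to constants, a small floor $\delta$ is therefore attainable with well-placed samples exactly when
\[
M\gtrsim\delta^{-d/m}\qquad\text{and}\qquad N\gtrsim\tau\,\delta^{-1/(m+1)}.
\]
Neither resource can replace the other. For comparison, \eqref{eq:LS} reaches $\delta$ only if $\tau\lesssim\delta$ and $\eps\lesssim\delta^2$. The sufficient sample size in \cite[Theorem 5.24]{LS} is then $\delta^{-8-2d/(m-s)}$ up to logarithms, with $s=\lfloor d/2\rfloor+2<m$. That theorem analyzes a specific network estimator under local assumptions, whereas Theorem~\ref{thm:samples} optimizes over all procedures on the class $\cF$.

\section{Conclusions}

For the class of systems studied here, a solution map carries less information for continuous assimilation than a vector field, and the difference can be measured in memory. With the vector field, $d$ state variables give synchronization. With one exact solution map, every filter with finitely many continuous state variables has a positive worst-case floor. Further lags lower the floor by an amount that the arithmetic of their ratios determines.

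Several questions remain. The lower bound uses specially constructed systems and at least four observed coordinates, and a particular system may be easier to track. For several lags, the upper bound needs a consistent field $G$, and we have not studied the cost of finding one. We have also not treated noisy observations, noisy labels, or derivative information at several lags.

\appendix

\section{Proofs for the lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Write $z=(p,x,z'')\in\R^2\times\R^3\times\R^{d-5}$ and $z'=(p,x)$. The coordinates $p,x_1,x_2$ are observed and $x_3$ is hidden. Let $e=(0,0,1)\in\R^3$. The variable $p$ will be a clock that drives a periodic linear equation for $x$.

\medskip\noindent\emph{Step 1: a periodic linear system.} Let
\[
\Sigma=\diag(1,1,-2),\qquad
B=\begin{pmatrix}1&-1&0\\1&1&-2\\0&2&-2\end{pmatrix},\qquad T_0=\sqrt2\,\pi .
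\]
The matrix $B-\Sigma$ is skew-symmetric, and $\det(\lambda I-B)=\lambda^3+2\lambda$. Thus $B$ has eigenvalues $0,\pm i\sqrt2$, and $e^{T_0B}=I$.

Fix $\sigma_*\in C_c^\infty((-2,2))$ with $\sigma_*(s)=s$ on $[0,1]$. For $\theta_0\in(0,1)$, let $\sigma$ be the $T_0$-periodization of $\theta\mapsto\theta_0\sigma_*(\theta/\theta_0)$. Then $|\sigma|\le C\theta_0$ and $|\sigma'|\le C$ with an absolute constant. Define
\[
U(\theta)=e^{\sigma(\theta)\Sigma}\,e^{(\theta-\sigma(\theta))B}.
\]
This matrix is smooth, invertible and $T_0$-periodic, and
\begin{equation}\label{eq:flat}
U(\theta)e=e^{-2\theta}e\qquad\text{for }0\le\theta\le\theta_0 .
\end{equation}
Differentiation gives $U'=(\Sigma+W)U$, where
\[
W(\theta)=(1-\sigma')\,e^{\sigma\Sigma}(B-\Sigma)e^{-\sigma\Sigma}.
\]
This differs from the skew-symmetric matrix $(1-\sigma')(B-\Sigma)$ by $O(\theta_0)$. We fix $\theta_0$ so small that $\ip{W(\theta)x}{x}\le|x|^2/40$ for all $\theta$ and $x$.

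\medskip\noindent\emph{Step 2: an autonomous dissipative field.} For $p\ne0$, put $\theta(p)=\arg(p)/\sqrt2\in\R/T_0\Z$. Given $\eta\in(0,1)$, choose smooth functions on $[0,\infty)$ as follows:
\begin{itemize}
\item $\chi$ takes values in $[0,1]$, equals $1$ on $[1,3]$, and is supported in $[1/2,4]$;
\item $g$ is nondecreasing, equals $0$ on $[0,5]$, and equals $2$ on $[6,\infty)$;
\item $\zeta$ takes values in $[0,1]$, equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|s\zeta'(s)|\le\eta$.
\end{itemize}
Only $\zeta$ depends on $\eta$. One may take $\zeta(s)=\zeta_*(\eta\log(s/\eta))$, where $\zeta_*$ decreases from $1$ to $0$ on $[-2,0]$ and $|\zeta_*'|\le1$. Set $V(p,x)=\chi(|p|)\zeta(|x|)W(\theta(p))x$ and
\[
F_*(z)=\Bigl(\sqrt2\,(-p_2,p_1)-g(|z'|)\,p,\ \ \Sigma x+V(p,x)-g(|z'|)\,x,\ \ -2z''\Bigr).
\]
This field is smooth, and its derivatives of every positive order are bounded.

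The linear terms of $F_*$ have symmetric part $\diag(0,0,1,1,-2,\dots,-2)\le P-2P^\perp$. The Jacobian of $z'\mapsto g(|z'|)z'$ is symmetric and positive semidefinite. Also $D_pV=O(\eta)$ and $D_xV=\chi\zeta W+O(\eta)$ uniformly. We can therefore fix $\eta$ so that
\begin{equation}\label{eq:base}
\ip{DF_*(z)w}{w}\le|Pw|^2-2|P^\perp w|^2+\tfrac1{20}|w|^2 .
\end{equation}

Put $\xi=U(\theta(p))^{-1}x$ and $\Omega=\{z:1<|p|<3,\ |\xi|<\rho\}$. Here $\rho>0$ is so small that $\zeta(|x|)=1$ on $\Omega$. Then $\chi=1$ and $g=0$ on $\Omega$. In the coordinates $(|p|,\theta,\xi,z'')$, the equation $\dot z=F_*(z)$ on $\Omega$ becomes
\[
\tfrac{d}{dt}|p|=0,\qquad\dot\theta=1,\qquad\dot\xi=0,\qquad\dot z''=-2z''.
\]

\medskip\noindent\emph{Step 3: the modulation.} Let $T_*=\tau\lfloor T_0/\tau\rfloor$ and $\lambda=T_0/T_*$. If $\tau_0$ is small, then $1\le\lambda\le1.1$ and $\lambda\tau\le\theta_0$. Choose a smooth function $\beta$ with values in $[0,1]$ and compact support in $(1,3)\times\{|\xi|<\rho\}$, such that $\beta(2,\xi)=1$ for $|\xi|\le\rho/2$. Define
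\[
F_\phi(z)=\lambda F_*(z)+\phi'(\theta/\lambda)\,\bigl(0,\ \beta(|p|,\xi)\,U(\theta)e,\ 0\bigr),
\]
where the last term is zero outside $\Omega$. It is well defined because $T_0/\lambda=T_*$ is a multiple of $\tau$. Its derivatives up to order $m$ are bounded by $C(m)c_1$. Choose $c_1\le\rho/2$ so that this bound is at most $1/25$.

Assumption~\ref{ass:class}(i) now holds for $L\ge L_0(m)$, with a suitable $L_0(m)\ge3$. By \eqref{eq:base},
\[
\ip{DF_\phi(z)w}{w}\le1.1\,|Pw|^2-2|P^\perp w|^2+(0.055+0.04)|w|^2,
\]
which implies \eqref{eq:star}.

To check dissipativity, let $F'_\phi(z')$ denote the first five components of $F_\phi$. For $|z'|\ge6$, both $V$ and the modulation vanish and $g=2$, so $\ip{F'_\phi(z')}{z'}\le-|z'|^2$. For $|z'|\le6$, inequality \eqref{eq:star} and $F_\phi(0)=0$ give $\ip{F'_\phi(z')}{z'}\le\frac65|z'|^2\le80-|z'|^2$. Hence $\ip{F_\phi(z)}{z}\le80-|z|^2$ everywhere. Since $R\ge9$, we conclude that $F_\phi\in\cF$.

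\medskip\noindent\emph{Step 4: the flow.} Along a trajectory of $F_\phi$ in $\Omega$, the radius $|p|$ is constant and $\theta(t)=\lambda(s+t)$ for some $s$. Moreover,
\[
\dot\xi=\phi'(s+t)\,\beta(|p|,\xi)\,e .
\]
So $\xi(t)$ is obtained from $\xi(0)$ by following the field $\beta(|p|,\cdot)e$ for the signed time $\phi(s+t)-\phi(s)$. This field has compact support in $\{|\xi|<\rho\}$ and norm at most one. Therefore $\Omega$ is invariant in both time directions, and
\[
|\xi(t)-\xi(0)|\le|\phi(s+t)-\phi(s)|.
\]
The components $p$ and $z''$ do not depend on $\phi$, and $\xi$ is constant when $\phi=0$. This proves (i) on $\Omega$ with $C_1=\max_\theta\|U(\theta)\|$. The complement of $\Omega$ is also invariant, and there $F_\phi=F_0$. So (i) holds everywhere.

Finally, since $\|\phi\|_\infty\le\rho/2$, the curve
\[
u_\phi(t)=\Bigl(2\bigl(\cos(\sqrt2\lambda t),\,\sin(\sqrt2\lambda t)\bigr),\ \ \phi(t)\,U(\lambda t)e,\ \ 0\Bigr)
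\]
is a trajectory of $F_\phi$ in $\Omega\cap\cB$. Property (ii) is immediate. For $T\in T_*\N$ and $t\in[T,T+\tau]$, periodicity and \eqref{eq:flat} give $U(\lambda t)e=e^{-2\lambda(t-T)}e$. The direction $e$ is hidden and $e^{-2\lambda\tau}\ge1/2$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bernstein}]
Every frequency in $\phi$ satisfies $q/\tau\le a^{-1/(m+1)}$. Bernstein's inequality for trigonometric polynomials gives $\|\phi^{(j)}\|_\infty\le(2\pi)^ja^{1-j/(m+1)}$, which proves the first claim.

Every frequency also satisfies $\omega(q)\le\delta:=\eps/a$. If $\delta=0$, then $\phi$ is $\tau_j$-periodic. If $\delta\ge1/4$, then $\|\phi(\cdot+\tau_j)-\phi\|_\infty\le2a\le8\eps$. So let $0<\delta<1/4$.

Fix a Schwartz function $k$ whose transform $\hat k(\xi)=\int k(x)e^{-2\pi ix\xi}\,dx$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. If $\dist(\xi,\Z)\le\delta$, Poisson summation gives
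\[
\sum_{\ell\in\Z}\delta k(\delta\ell)e^{-2\pi i\ell\xi}=\sum_{\nu\in\Z}\hat k\Bigl(\frac{\xi+\nu}{\delta}\Bigr)=1 .
\]
Applying this with $\xi=\pm q\tau_j/\tau$ shows that $\phi(t)=\sum_\ell\delta k(\delta\ell)\,\phi(t-\ell\tau_j)$ for all $t$. After a shift of the index,
\[
|\phi(t+\tau_j)-\phi(t)|\le\delta\|\phi\|_\infty\sum_\ell|k(\delta(\ell+1))-k(\delta\ell)|\le\|k'\|_{L^1}\,\eps .
\]
The lemma follows with $C_2=\max\{8,\|k'\|_{L^1}\}$.
\end{proof}

\section{Proofs for the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
For $t\in[0,2]$ let $H(t)=S^G_{s-t}(S^F_t(z))$, so that $H(0)=S^G_s(z)$ and $H(s)=S^F_s(z)$. Suppose that $t$ and $t+\tau_j$ lie in $[0,2]$, and put $z_t=S^F_t(z)\in\cB$. By \eqref{eq:close},
\[
|H(t+\tau_j)-H(t)|=\bigl|S^G_{s-t-\tau_j}(S^F_{\tau_j}(z_t))-S^G_{s-t-\tau_j}(S^G_{\tau_j}(z_t))\bigr|\le2e^{2L}\eps .
\]
It suffices to join $0$ to $s$ inside $[0,2]$ by at most $C(n+1/\tau)$ steps of the form $\pm\tau_j$.

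On $[0,\tau)$, adding $\tau_j$ modulo $\tau$ takes one step $+\tau_j$ and at most one step $-\tau$, and the path stays in $[0,2\tau)$. Subtracting $\tau_j$ modulo $\tau$ reverses such a path. Since $s\in\Lambda_n$, we reach the residue of $s$ in $[0,\tau)$ in at most $2(r-1)n$ steps. At most $2/\tau$ further steps $+\tau$ lead to $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $Q=\tau/\Delta$. If $\eps>0$, take $n=\lceil a/\eps\rceil$. If $\eps=0$, take $n$ so large that $1\le q\le Q$ and $\omega(q)\le1/n$ force $\omega(q)=0$. In both cases, every $q\in[1,Q]$ with $\omega(q)\le1/n$ has $a(q)\ge a>a_K$. Counting also $q=0$, we find
\begin{equation}\label{eq:count}
\#\{q\in\Z:\ 0\le q\le Q,\ \omega(q)\le1/n\}\le K .
\end{equation}

Let $E=\Lambda_n+(-\Delta,\Delta)$. This set is open, symmetric and $\tau$-periodic. We bound the size of a set with no nonzero differences in $E$ by means of a positive definite function, following Delsarte's method \cite{Delsarte}.

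Let $Y_1$ be uniform on $[0,\Delta]$, and let $Y_j$ be uniform on $\{\tau_j,2\tau_j,\dots,n\tau_j\}$ for $2\le j\le r$. Take these variables and copies $Y_j'$ of them to be independent. Let $f$ be the density of $\sum_j(Y_j-Y_j')$ modulo $\tau$, relative to normalized Lebesgue measure on $\R/\tau\Z$. Then $f$ is continuous and vanishes outside $E$. Its Fourier coefficients are
\[
\hat f(q)=\prod_{j=1}^r\bigl|\mathbb E\,e^{2\pi iqY_j/\tau}\bigr|^2\ge0,\qquad\hat f(0)=1 .
\]

Define $\gamma(q)\in\R^r$ as follows. Let $\gamma_1(q)=q/Q$. For $j\ge2$, let $\gamma_j(q)$ be $n$ times the representative of $q\tau_j/\tau$ modulo $1$ in $[-1/2,1/2)$. Evaluating the integral and the geometric sums gives
\[
\hat f(q)\le\prod_{j=1}^r\min\{1,\gamma_j(q)^{-2}\}.
\]
If $\gamma(q)$ and $\gamma(q')$ lie in the same unit cube, then $|q-q'|\le Q$ and $\omega(q-q')\le1/n$. Subtracting the smallest such $q$ and using \eqref{eq:count}, we see that each unit cube contains at most $K$ of the points $\gamma(q)$. Summing over the cubes of the integer grid,
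\[
f(0)=\sum_{q\in\Z}\hat f(q)\le K\Bigl(2+2\sum_{\ell\ge1}\ell^{-2}\Bigr)^r\le6^rK .
\]

Suppose that $o_\ell-o_{\ell'}\notin E$ for all distinct $\ell,\ell'\in\{1,\dots,J\}$. Then
\[
Jf(0)=\sum_{\ell,\ell'}f(o_\ell-o_{\ell'})=\sum_{q\in\Z}\hat f(q)\Bigl|\sum_\ell e^{2\pi iqo_\ell/\tau}\Bigr|^2\ge J^2,
\]
so $J\le6^rK$. For a maximal family of this kind, the sets $o_\ell+E$ cover $\R$.

Now let $K=1$, so that $J\le6^r$. The sets $o_\ell+E$ are open and $\R$ is connected. Hence $0$ is joined to any given $t$ by a chain of at most $J$ of these sets in which consecutive sets intersect. Two points of one set differ by an element of $\Lambda_{2n}+(-2\Delta,2\Delta)$. Therefore $t\in\Lambda_{2Jn}+(-2J\Delta,2J\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extrap}]
Choose $s_\ell\in\Gamma$ at distance less than $\Delta$ from $t+(3\ell+1)\Delta$. These nodes lie in $\mathcal I$ and are at least $\Delta$ apart. Their Lagrange weights at $t$ are therefore bounded by $(3m+3)^m$. The weights reproduce polynomials of degree at most $m$, so subtracting the Taylor polynomial of $g$ at $t$ gives the estimate.
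\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
Let $w(t)=S^G_t(x)-S^G_t(x')$ and $w_0=x-x'$. On $[0,\tau]$ we have $|w(t)-w_0|\le C\tau|w_0|$. Squeezing gives $\frac{d}{dt}|w|^2\le2\mu\ip{I_hw}{w}-2|w|^2$. After integration,
\[
|w(\tau)|^2\le(1-2\tau+C\tau^2)|w_0|^2+2\mu\tau\ip{I_hw_0}{w_0}.
\]
Expanding a square also gives
\[
|(I-\mu\tau I_h)w(\tau)|^2\le|w(\tau)|^2-2\mu\tau\ip{I_hw_0}{w_0}+C\tau^2|w_0|^2 .
\]
For small $\tau_0$, the right side is thus at most $(1-\tau)|w_0|^2\le(1-\tau/2)^2|w_0|^2$.
\end{proof}

\section{Proofs of the explicit rates and the sample complexity}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By Theorem~\ref{thm:main}, we only need to estimate $a_N$. Put $b=(\tau/N)^{m+1}$. We always have $a_N\le b$.

For (i), $\omega$ vanishes identically, so $a_N=b$. For (ii), $\omega$ vanishes on the multiples of the integer $\tau/\tau_*$, so $a_N\ge(\tau_*/N)^{m+1}$.

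For (iii) we use Perron's theorem \cite[Chapter II, Section 4]{Schmidt}. It states that if $1,\alpha_2,\dots,\alpha_r$ is a basis of a real number field over $\mathbb Q$, then $\max_j\dist(q\alpha_j,\Z)\ge c\,q^{-1/(r-1)}$ for some $c>0$ and all $q\ge1$. It applies to $\alpha_j=2^{-(j-1)/r}$. If $\eps=0$, the lower bound is trivial and these lags have $a_N=0$.

Let $\eps>0$, and put
\[
x=(b/\eps)^{1/(\kappa+1)},\qquad a_*=x\eps=bx^{-\kappa}=\eps^{\frac{\kappa}{\kappa+1}}b^{\frac1{\kappa+1}}.
\]
If $x\le1$, both $a_*$ and $a_N$ are at most $\eps\le\eps/\tau$, and there is nothing more to prove. So assume $x>1$.

Consider arbitrary lags, and let $n=\lceil x\rceil\le2x$. Divide $[0,1)^{r-1}$ into $n^{r-1}$ cubes of side $1/n$. Among the points $q(\tau_2,\dots,\tau_r)/\tau$ modulo $1$, with $0\le q\le Nn^{r-1}$, at least $N+1$ fall in one cube. Subtracting the smallest index gives $N$ integers $q\in[1,Nn^{r-1}]$ with $\omega(q)\le1/n$. Hence
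\[
a_N\ge\min\{bn^{-\kappa},\,n\eps\}\ge2^{-\kappa}a_* .
\]

Now take $\tau_j=2^{-(j-1)/r}\tau$. We show that $a_N\le Ca_*$, and may assume $a_N\ge a_*$. Choose $0=q_0<q_1<\dots<q_N$ with $a(q_i)\ge a_N$ for $i\ge1$. Then $\omega(q_i)\le1/x$, so $\omega(q_i-q_{i-1})\le2/x$. Perron's theorem gives $q_i-q_{i-1}\ge c\,x^{r-1}$. Thus $q_N\ge cNx^{r-1}$, and $a_N\le(\tau/q_N)^{m+1}\le Cbx^{-\kappa}=Ca_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
\emph{Upper bound.} We use local polynomial reproduction on the ball \cite[Theorem 3.14]{Wendland}. It states that if $\varrho$ is small enough, then for each $z\in\cB$ there are weights $(w_{z'})_{z'\in Z}$ with three properties: $\sum_{z'}|w_{z'}|\le C$; $w_{z'}=0$ when $|z'-z|>C\varrho$; and $\sum_{z'}w_{z'}\,p(z')=p(z)$ for every polynomial $p$ of degree less than $m$.

Let $F,G\in\cF$ have the same labels, and put $g=S^F_\tau-S^G_\tau$. The variational equations give $\|DS^F_\tau-I\|\le C\tau$ and $\|D^jS^F_\tau\|\le C\tau$ for $2\le j\le m$, and likewise for $G$. Hence $\|D^mg\|\le C\tau$. Since $g=0$ on $Z$, applying the weights to the Taylor expansion of $g$ at $z$ gives $|g(z)|\le C\tau\varrho^m$ on $\cB$.

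Every field with the same labels as $G$ thus lies in $\cF_\eps(S^G_\tau)$ with $\eps=C\tau\varrho^m$. For small $\varrho_0$ we have $\eps\le\tau$, and Corollary~\ref{cor:rates}(i) gives the upper bound.

\emph{Lower bound.} By Proposition~\ref{prop:family}(i), the fields $F_\phi$ all have the same lag-$\tau$ map on $\R^d$, and so the same labels. The proof of Theorem~\ref{thm:main}(i) therefore gives $\cE_N(\tau,Z)\ge c(\tau/N)^{m+1}$.

For the other term, assume $\varrho_0\le1$ and choose $z_0\in\cB$ with $\dist(z_0,Z)=\varrho$. The point $z_1=(1-\varrho/(2R))z_0$ satisfies $|z_1|\le R-\varrho/2$ and $\dist(z_1,Z)\ge\varrho/2$. Fix a smooth function $\psi$ that equals $1$ on $\{|z|\le1/8\}$ and is supported in $\{|z|\le1/4\}$. Define
\[
F_\pm(z)=-2(z-z_1)\pm2c_3\varrho^m\,\psi\Bigl(\frac{z-z_1}{\varrho}\Bigr)e_5 .
\]
Choose $c_3\in(0,1/8]$, independent of $\varrho$, so that the derivatives of the last term up to order $m$ are at most $1/5$. Then both fields satisfy \eqref{eq:star} and belong to $\cF$.

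Under the flow of $-2(z-z_1)$, a point of $Z$ stays at distance at least $e^{-2\tau}\varrho/2>\varrho/4$ from $z_1$ up to time $\tau$. Hence $S^{F_+}_\tau=S^{F_-}_\tau$ on a neighborhood of $Z$, and the labels agree. The points $z_1\pm c_3\varrho^me_5\in\cB$ are equilibria of $F_\pm$ and produce the same observations. Therefore $\cE_N(\tau,Z)\ge c_3\varrho^m$.
\end{proof}

\end{document}
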